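# Peak Gain of Segment-Based Adaptive Iterative Learning Control for Spacecraft: A Sharp Single-Axis Law and Projection-Free Boundedness Under Repeatable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive iterative learning control (ILC) improves a repeated spacecraft maneuver by learning a time-varying switching gain. Zhang, Meng, and Tan keep this gain bounded with a projection of width $k_c$ acting on $s$ time segments. We ask (i) how large the gain can become in $k$ iterations, and (ii) when the projection is needed at all. We study the continuous-time closed loop with exact initial resetting and measurable disturbances bounded by $D$. For single-axis station keeping with equal segments, the worst-case peaks of the gain and the control force both equal $\Gamma+O(\ln(2+\Gamma))$, where

$$\Gamma=\min\big\{c_*D\ln k,\ \min\{s,2\}\,k_c+c_*D\ln s\big\}$$

and $c_*=0.624\ldots$ is an explicit Bessel constant. An upper bound of the same order holds for the coupled six-degree-of-freedom motion. Without the projection, a single bounded, iteration-varying disturbance sequence makes the force unbounded, although the pose error tends to zero. In contrast, if the disturbance is repeatable, or approaches a repeatable one at the rate $k^{-1/2}$, the six-degree-of-freedom gain and inputs stay bounded without any projection.

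**Index Terms**—Adaptive iterative learning control (ILC), gain overestimation, repeatable disturbances, segment-based projection, spacecraft proximity operations.

## I. Introduction

Rendezvous, docking, and inspection require a spacecraft to follow a position and attitude profile with limited force and torque. The actuators must be sized for the largest command they will receive, so a bound on control energy is not enough.

When a maneuver is repeated, iterative learning control (ILC) uses earlier executions to improve later ones [1]. Adaptive ILC updates an estimate pointwise in time and is usually analyzed with a composite energy function [2]. An economical version, used by Tayebi for manipulators [3], learns one gain that multiplies the sign of the velocity error. The energy argument bounds this gain only in $\mathscr L_2$. Saturated learning laws give pointwise bounds [4]–[6], but the saturation level must be chosen to cover the unknown quantity. Zhang, Meng, and Tan [7] avoid this requirement for spacecraft. They divide the horizon into $s$ segments and, before each iteration, raise the gain on each segment to within $k_c$ of its maximum there.

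Two matters remain open. First, the boundedness result in [7] does not describe how the peak depends on $s$ and $k_c$. Second, the projection is motivated by the statement that ordinary adaptive ILC cannot ensure bounded inputs, but we know of neither a divergent example nor a uniform pointwise bound for the unprojected sign-based law. A gap between $\mathscr L_2$ and $\mathscr L_\infty$ is known for a related linear iteration: for the Volterra operator $V$, the powers of $I-V$ are bounded on $\mathscr L_p$ only when $p=2$ [8]. That result does not apply to a switching law whose gain can only increase.

This paper settles both matters for the controller of [7], in continuous time, under exact resetting and bounded disturbances. It makes three contributions.

1. *A six-degree-of-freedom bound:* The gain and inputs are $O(1+\min\{\ln k,\ k_c+\ln(T/h)\})$, where $T$ is the horizon and $h$ is the shortest segment length.
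2. *A sharp single-axis law:* For station keeping along one axis with equal segments, we find the worst-case peak with its exact leading constants. The width counts twice as soon as $s\ge2$, and segmentation costs $c_*D\ln s$. Without projection, the peak force can diverge like $c_*D\ln k$.
3. *Boundedness without projection:* For repeatable disturbances, and for deviations from them of order $k^{-1/2}$, the six-degree-of-freedom gain and inputs are bounded independently of the projection, even when it is absent. The tracking errors are then $O(k^{-1/2})$ uniformly in time.

Section II gives two scalar lemmas, and Section III describes the closed loop. Section IV proves the main results, and Section V concludes. The lemmas are proved in the appendices.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $l_1$-norm, and $\|\cdot\|_\infty$ for the essential supremum over time. The cross-product matrix of $x$ is $x^\times$, the quaternion product is $\circ$, and $\operatorname{aug}(x)=[0,x^\top]^\top$. Also, $\mathbf 1=[1,0,0,0]^\top$ and $a_+=\max\{a,0\}$. The componentwise set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}(0)=[-1,1]$. Differential relations hold almost everywhere, and sums over iterations start at $1$.

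## II. Accumulated Errors and a Bessel Constant

Let $J_0,J_1$ be the Bessel functions of the first kind, and let $j_0=2.4048\ldots$ be the first positive zero of $J_0$. Put

$$\Phi(\xi)=J_0(2\sqrt\xi),\qquad \Psi(\xi)=\int_0^\xi\Phi=\sqrt\xi\,J_1(2\sqrt\xi),\qquad \xi_0=j_0^2/4<2 .$$

The power series give $\xi\Psi''+\Psi=0$. Hence $\Phi$ decreases from $1$ to $0$ on $[0,\xi_0]$. Define

$$c_*\triangleq\Psi(\xi_0)=\tfrac12 j_0J_1(j_0)=0.624\ldots \tag{1}$$

The first lemma concerns errors that are driven by a bounded force and opposed by their own running sum.

**Lemma 1.** *Let $\mu,B>0$ and $\eta_i\ge0$. Let $u_1,\dots,u_n\ge0$ be Lipschitz on $[t_0,t_1]$, with*

$$\dot u_i\le\mu\Big(B+\eta_i-\sum_{l\le i}u_l\Big)\quad\text{on }\{u_i>0\}.$$

*Then, with $\ell=\mu(t_1-t_0)$,*

$$\sum_{i}u_i(t_1)\le\sum_{i}\big(u_i(t_0)+\eta_i\big)+B\big[1+\ell+c_*\ln(1+n\ell)\big].$$

*Proof.* See Appendix A. ∎

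The second lemma supplies errors that attain this growth.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For $b\in\mathbb R$ and integers $1\le q\le n$, there are Lipschitz functions $a_q,\dots,a_n:(-\infty,b]\to[0,2/q]$ that vanish for $t\le b-2/q$ and satisfy, with $A_p=\sum_{r=p}^na_r$:*

*(a) $0\le\dot a_p+A_p\le1+2/q$ on $\{a_p>0\}$;*

*(b) $A_q(b)\ge c_*\ln(n/q)-C_0$ and $\sup A_q\le c_*\ln(n/q)+C_0$;*

*(c) $\sum_p\|\dot a_p\|_\infty\le C_0n$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The functions in Lemma 2 will be used in the order $a_n,a_{n-1},\dots,a_q$, from short supports to long ones. Each error builds up where little has been learned and then runs into the existing peak of the gain. The function $\Phi$ appears because it is the Riemann function of the telegraph equation [9]. The proof of Lemma 1 adapts Riemann's classical method to an inequality that holds only where the error is nonzero.

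## III. Error Dynamics and Problem Formulation

### A. Error Kinematics and Dynamics

We write the dual-quaternion model of [7] in real coordinates, omitting the iteration index where convenient. Let $m>0$ be the mass and $\mathbf J=\mathbf J^\top>0$ the inertia. The attitude error is the unit quaternion $\delta Q$, with vector part $\delta q$. The position error is $\delta P$, and the velocity error is $e=[\delta\omega^\top,\delta v^\top]^\top$.

Define the rotation $R$ by $\operatorname{aug}(Rx)=\delta Q^*\circ\operatorname{aug}(x)\circ\delta Q$. From the desired velocities $\omega_d,v_d$, form

$$y_r=R\omega_d,\quad y_c=Rv_d+y_r^\times\delta P,\quad z_r=R\dot\omega_d,\quad z_c=R\dot v_d+z_r^\times\delta P .$$

With $\omega=y_r+\delta\omega$ and $v=y_c+\delta v$, the errors satisfy, on $[0,T]$,

$$
\begin{aligned}
\delta\dot Q&=\tfrac12\delta Q\circ\operatorname{aug}(\delta\omega),\qquad \delta\dot P=\delta v-\delta\omega^\times\delta P,\\
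\mathbf J\delta\dot\omega&=-\mathbf J\omega^\times\delta\omega-\omega^\times\mathbf J\omega-\mathbf Jz_r+\tau+d^\tau,\\
m\,\delta\dot v&=-m(\omega^\times\delta v+v^\times\delta\omega+\omega^\times v+z_c)+f+d^f .
\end{aligned}\tag{2}
$$

Here $\tau$ and $f$ are the control torque and force, and $d=[(d^\tau)^\top,(d^f)^\top]^\top$ is the disturbance.

### B. Controller and Projection

Let $w_r=1+\|y_r\|^2+\|z_r\|$, $w_c=1+\|y_r^\times y_c+z_c\|$, and $W_k=\operatorname{diag}(w_rI_3,w_cI_3)$. For $k\ge1$, the controller and updating law of [7] are

$$\begin{bmatrix}\tau_k\\ f_k\end{bmatrix}=-\hat\theta_kW_k\sigma_k-k_de_k-k_p\begin{bmatrix}\delta q_k\\ \tfrac12\delta P_k\end{bmatrix},\qquad\sigma_k\in\operatorname{Sgn}(e_k),\tag{3}$$

$$\hat\theta_k=\operatorname{proj}(\hat\theta_{k-1})+k_\theta N_k,\qquad N_k=\|W_ke_k\|_1,\qquad\hat\theta_0=0,\tag{4}$$

where $k_p,k_d,k_\theta>0$. Given $0=h_0<\dots<h_s=T$, put $I_1=[0,h_1]$ and $I_j=(h_{j-1},h_j]$ for $j\ge2$. The projection is

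$$\operatorname{proj}(x)(t)=\max\Big\{x(t),\ \sup_{I_j}x-k_c\Big\},\qquad t\in I_j .\tag{5}$$

We allow $k_c\in(0,\infty]$. The value $k_c=\infty$ gives the unprojected law. Let $h=\min_j(h_j-h_{j-1})$.

A solution is an absolutely continuous trajectory together with a measurable selection $\sigma_k$. Solutions exist locally by the theory of differential inclusions [10], and estimate (19) below extends them to $[0,T]$. Our upper bounds hold for every solution.

### C. Assumptions and Objectives

We keep the assumptions of [7].

**Assumption 1.** For every $k$, $\delta Q_k(0)=\pm\mathbf 1$, $\delta P_k(0)=0$, and $e_k(0)=0$.

**Assumption 2.** The signals $\omega_d,v_d,\dot\omega_d,\dot v_d$ are bounded and independent of $k$. The disturbances are measurable, and $\|d^\tau_k\|_\infty,\|d^f_k\|_\infty\le D$ for some $D>0$.

Our objectives are to answer the following questions.

- **(Q1)** How large can the gain and inputs become, in terms of $k$, $k_c$, and the segments?
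- **(Q2)** Can they diverge when $k_c=\infty$, and can this happen for a repeatable disturbance?

Throughout, $C$ is a positive constant that may change from line to line. It depends only on $m,\mathbf J,T,k_p,k_d,k_\theta$, and the bounds in the assumptions. It never depends on $k$, $k_c$, the segments, or the particular disturbances.

Let $H=\operatorname{diag}(\mathbf J,mI_3)$ and $\mu=k_\theta/\|H\|$. We measure errors by

$$\|x\|_*=(k_\theta\mu\,x^\top Hx)^{1/2},\qquad u_k=\|e_k\|_*,\qquad\rho_k(t)=\int_0^tu_k .$$

**Lemma 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) $u_k\le C$, $\sum_k\rho_k(T)\le C$, and $\|\delta P_k\|+\|\delta q_k\|\le C\rho_k$.*

*(b) There are functions $g(t)$ and $W(t)$, independent of $k$ and bounded by $C$, such that*

$$H\dot e_k=g+d_k+r_k-\hat\theta_kW_k\sigma_k,\qquad\|r_k\|\le C(u_k+\rho_k),\qquad\|W_k-W\|\le C\rho_k .\tag{6}$$

*(c) There are positive constants $\kappa,B\le C$ such that, with $\eta_k=0$,*

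$$u_k\le k_\theta N_k\le\kappa u_k,\qquad\dot u_k\le\mu(B+\eta_k-\hat\theta_k)\ \text{ on }\{u_k>0\}.\tag{7}$$

*Proof.* See Appendix C. ∎

Since the projection never lowers the gain, (4) and (7) imply

$$\hat\theta_k-\hat\theta_n\ge\sum_{n<l\le k}u_l,\qquad0\le n\le k.\tag{8}$$

**Remark 2.** By Lemma 3(a), the pose errors tend to zero uniformly, with or without projection. Lemma 3 and (3) also give $\|\tau_k\|+\|f_k\|\le C(1+\hat\theta_k)$. To bound the inputs, it therefore suffices to bound the gain.

## IV. Peak Gain Analysis

### A. Upper Bound for the Coupled Motion

**Theorem 1.** *For the closed loop (2)–(5) under Assumptions 1 and 2, and every $k\ge1$,*

$$\|\hat\theta_k\|_\infty+\|\tau_k\|_\infty+\|f_k\|_\infty\le C\big(1+\min\{\ln k,\ k_c+\ln(T/h)\}\big).$$

*Proof.* We use only (4), (5), (7), $u_k(0)=0$, and $u_k\le C$. For later use, we allow constants $\eta_k\ge0$ in (7) with $\sum_k\eta_k\le C$.

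By (8), Lemma 1 applies to any set $\mathcal K$ of $n$ iterations. Thus, for $0\le t_0\le t_1\le T$,

$$\sum_{l\in\mathcal K}u_l(t_1)\le\sum_{l\in\mathcal K}u_l(t_0)+c_*B\ln\big(1+n\mu(t_1-t_0)\big)+C.\tag{9}$$

***Step 1:*** We first bound the level to which the projection raises the gain. Fix a segment $I_j$ and set

$$\phi_k=\sup_{I_j}\hat\theta_k-k_c,\qquad\Lambda=B+1+\sup_l\eta_l,\qquad\Lambda'=\Lambda+\kappa\sup_l\|u_l\|_\infty .$$

The projection preserves the supremum over $I_j$, so

$$\phi_{k-1}\le\phi_k\le\phi_{k-1}+\kappa\sup_{I_j}u_k .$$

Let $k_j$ be the first $k$ with $\phi_k\ge\Lambda$, or $\infty$ if there is none. Then $\phi_k\le\Lambda'$ for $k\le k_j$.

For $k>k_j$, we have $\hat\theta_k\ge\Lambda$ on $I_j$. Hence

$$\dot u_k\le-\mu\quad\text{on }I_j\cap\{u_k>0\},\qquad k>k_j,\tag{10}$$

and $u_k\le u_k(h_{j-1})$ on $I_j$. It follows that, for all $k$,

$$\phi_k\le\Lambda'+E_k,\qquad E_k\triangleq\kappa\sum_{k_j<l\le k}u_l(h_{j-1}).\tag{11}$$

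***Step 2:*** For $t\in I_j$, we claim that

$$\hat\theta_k(t)\le\Lambda'+\max\Big\{\kappa\sum_{l\le k}u_l(t),\ E_k\Big\}.$$

This follows by induction from (11) and $\hat\theta_k(t)\le\max\{\hat\theta_{k-1}(t),\phi_{k-1}\}+\kappa u_k(t)$. Indeed, $E_{k-1}=0$ when $k\le k_j$, and $E_{k-1}+\kappa u_k(t)\le E_k$ when $k>k_j$. Combining the claim with (9) gives

$$\|\hat\theta_k\|_\infty\le\Lambda'+\kappa\max_t\sum_{l\le k}u_l(t)\le\kappa c_*B\ln k+C.\tag{12}$$

***Step 3:*** Let $k_c<\infty$. We bound $E_k$ independently of $k$.

*Case 1:* If $j=1$, then $E_k=0$, so

$$\sup_{I_1}\hat\theta_k\le k_c+C.\tag{13}$$

*Case 2:* Let $j\ge2$. By (8) and Step 1 on $I_{j-1}$, the iterations $l\le k_{j-1}$ contribute at most $k_c+\Lambda'$ to $\sum_{l\le k}u_l(h_{j-1})$.

Let $\mathcal K$ consist of the remaining $l\le k$ with $u_l(h_{j-1})>0$, and suppose it has $n\ge1$ elements. By (10) on $I_{j-1}$, each of them satisfies $u_l(h_{j-2})\ge\mu h$. Applying (9) on $[0,h_{j-2}]$ gives $n\mu h\le C(1+\ln n)$. Therefore

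$$\ln n\le\ln(T/h)+C\ln\big(2+\ln(T/h)\big).$$

Now apply (9) to $\mathcal K$ on $[0,h_{j-1}]$ and substitute into (11). Together with Case 1, this yields

$$\|\hat\theta_k\|_\infty\le(1+\kappa)k_c+\kappa c_*B\ln(T/h)+C\ln\big(2+\ln(T/h)\big).\tag{14}$$

The theorem follows from (12), (14), and Remark 2. ∎

### B. The Sharp Law for a Single Axis

By *single-axis station keeping* we mean the case $\omega_d=v_d=0$, $\delta Q_k(0)=\mathbf 1$, $d_k^\tau=0$, and $d_k^f=[d_k,0,0]^\top$. In this subsection $d_k$ is a scalar with $|d_k|\le D$.

In this case $\frac12\delta\omega^\top\mathbf J\delta\omega+k_p\|\delta Q-\mathbf 1\|^2$ is nonincreasing, so the attitude error stays zero. The energies $\frac m2\delta v_i^2+\frac{k_p}4\delta P_i^2$ of the two lateral axes are then nonincreasing and also stay zero. The first components $P_k,v_k$ of $\delta P_k,\delta v_k$ therefore obey exactly

$$\dot P_k=v_k,\qquad m\dot v_k=d_k-\hat\theta_k\sigma_k-k_dv_k-\tfrac{k_p}2P_k,\qquad\hat\theta_k=\operatorname{proj}(\hat\theta_{k-1})+k_\theta|v_k|.\tag{15}$$

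The trajectory is unique. Indeed, $\hat\theta_k\sigma_k=\operatorname{proj}(\hat\theta_{k-1})\sigma_k+k_\theta v_k$ is monotone in $v_k$, so the same energy of the difference of two solutions is nonincreasing.

**Theorem 2.** *Consider single-axis station keeping under Assumptions 1 and 2, with $h_j=jT/s$.*

*(a) For $k,s\ge1$ and $k_c\in(0,\infty]$, let $\mathcal P$ and $\mathcal F$ be the suprema of $\|\hat\theta_k\|_\infty$ and $\max_{1\le l\le k}\|f_l\|_\infty$ over all measurable disturbances with $|d_l|\le D$. Set*

$$\Gamma=\min\big\{c_*D\ln k,\ \min\{s,2\}\,k_c+c_*D\ln s\big\}.$$

*Then $|\mathcal P-\Gamma|+|\mathcal F-\Gamma|\le C\ln(2+\Gamma)$.*

*(b) For $k_c=\infty$, there is one disturbance sequence with $|d_l|\le D$ for which*

$$\lim_{k\to\infty}\frac{\|\hat\theta_k\|_\infty}{\ln k}=\lim_{k\to\infty}\frac{\max_{1\le l\le k}\|f_l\|_\infty}{\ln k}=c_*D .$$

*Proof.* Choose units so that $m=k_\theta=D=1$.

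***Step 1:*** The functions $|v_k|$ satisfy (7) with $\kappa=\mu=B=1$ and $\eta_k=\frac{k_p}2\|P_k\|_\infty$. By Lemma 3(a), $\sum_k\eta_k\le C$ and $\|f_k\|\le\hat\theta_k+C$. Thus (12)–(14) give

$$\mathcal P,\ \mathcal F\le\Gamma+C\ln(2+\Gamma).\tag{16}$$

***Step 2:*** We realize the functions of Lemma 2 as errors of (15). Let $C_1=2(2+2k_d+k_pT)$. Take $\varepsilon\in(0,1)$, integers $n\ge q\ge C_1/\varepsilon$, and $b\in(2/q,T]$. Suppose the current gain vanishes on $[0,b]$.

A *block* consists of $n-q+1$ consecutive iterations, labeled $p=n,n-1,\dots,q$. In the iteration labeled $p$, prescribe $v=(1-\varepsilon)a_p$ on $[0,b]$. After $b$, let $v$ solve $\dot v=-\hat\theta-k_dv$ until it reaches zero, and keep it at zero afterward. Here $P=\int_0^tv$, and $\hat\theta$ is given by the updating law. This trajectory solves (15) for

$$d=\begin{cases}\dot v+\hat\theta+k_dv+\frac{k_p}2P,&v>0,\\[2pt] \frac{k_p}2P,&v=0\quad(\text{with }\sigma=0).\end{cases}$$

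We have $0\le v\le2/q$, and $\hat\theta\ge(1-\varepsilon)A_p$ on $[0,b]$. Suppose that, throughout the block, the projection adds little on this interval:

$$\hat\theta\le(1-\varepsilon)A_p+\varepsilon/2\quad\text{on }[0,b].\tag{17}$$

Then Lemma 2(a) gives, on $[0,b]\cap\{v>0\}$,

$$0\le d\le1-\frac\varepsilon2+\frac{2+2k_d+k_pT}{q}\le1 .$$

Elsewhere $0\le d\le k_pT/q\le1$. Hence (17) makes the disturbances admissible.

***Step 3:*** We choose three blocks. The lower bound in (a) is trivial for bounded $\Gamma$, so let $\Gamma$ be large. Put $\varepsilon=1/\Gamma$ and $L=\max\{C_1,2C_0T\}\,\Gamma$.

By the definition of $\Gamma$, we can write $\Gamma=c_*\ln(X_1X_2X_3)$ with

$$X_3=\min\{s,k\},\qquad1\le X_1,X_2\le \exp(k_c/c_*),\qquad X_1X_2X_3\le k,$$

and with $X_2=1$ if $s=1$. Set

$$(Y_1,Y_2,Y_3)=(sX_2,\ s,\ 1),\qquad t^*=h_{s-1}+T/Y_1,\qquad(b_1,b_2,b_3)=(t^*,\ h_{s-1},\ h_{s-2}),$$

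$$q_i=\lceil LY_i\rceil,\qquad n_i=\lfloor X_iY_i/L\rfloor .$$

Run the blocks $(b_i,q_i,n_i)$ in the order $i=1,2,3$, omitting any with $n_i<q_i$. An omitted block has $X_i<2L^2$. A retained block has

$$X_i/(4L^2)\le n_i/q_i\le X_i/L^2 .\tag{18}$$

In particular, block 2 is retained only if $s\ge2$, and block 3 only if $s\ge3$. Blocks 1 and 2 are retained only if $X_3=s$. Thus every retained block has $n_i\le k/L$, and at most $k$ iterations are used in total. In any remaining iterations, take $d=0$.

Since $2/q_i\le2/(LY_i)<T/(3Y_i)$, we have $b_i>2/q_i$. For the same reason, the errors of block 1 vanish on $[0,h_{s-1}]$, and those of block 2 vanish on $[0,h_{s-2}]$. The projection acts separately on each segment. So every block starts with zero gain on $[0,b_i]$, as Step 2 requires. It remains to check (17).

*Case 1:* In blocks 1 and 2, the accumulated error of the block is at most $\sup A_{q_i}$, because each error is nonincreasing after $b_i$. By Lemma 2(b) and (18), this is at most $k_c-2c_*\ln L+C_0\le k_c$. The gain on the segment containing $b_i$ starts from zero. By induction, the projection is the identity on that segment throughout the block, and (17) holds.

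*Case 2:* In block 3, consider $I_j$ with $j\le s-2$. The gain there is at most the sum of the suprema over $I_j$ of the errors so far. By Lemma 2(c), it exceeds $(1-\varepsilon)A_p$ by at most $C_0n_3T/s\le C_0T/L\le\varepsilon/2$. So (17) holds again.

***Step 4:*** We add the contributions at $t^*$. The disturbances are admissible, so (16) bounds all gains by $C\Gamma$. Each error of block $i$ therefore satisfies

$$v(t^*)\ge v(b_i)-C\Gamma(t^*-b_i).$$

Our choices give $n_i(t^*-b_i)\le2T/L$, so the total loss in a block is at most $C$. By Lemma 2(b) and (18), block $i$ contributes at least $(1-\varepsilon)c_*\ln X_i-C\ln L$ at $t^*$. This is also true for an omitted block, since then $X_i<2L^2$. The three contributions total at least $\Gamma-C\ln\Gamma$.

Let $l$ be the last iteration in the blocks with $v_l(t^*)>0$. Near $t^*$ we have $v_l>0$ and $P_l\ge0$, and hence

$$\|f_l\|\ge\hat\theta_l\ge\sum_{i\le l}v_i .$$

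The last sum is continuous. Thus $\mathcal P,\mathcal F\ge\Gamma-C\ln\Gamma$, which proves (a).

***Step 5:*** For $k_c=\infty$, condition (17) is automatic. For $l=l_0,l_0+1,\dots$, with $l_0$ large, run the blocks

$$(b,q,n,\varepsilon)=\big(2^{-l}T,\ 4^l,\ 2^{l^2},\ 1/l\big).$$

Since $2/q\le b/2$, each block leaves the gain zero on the interval needed by the next. Block $l$ ends by iteration $2^{l^2+1}$. As in Step 4, both peaks are then at least

$$(1-1/l)\,c_*(l^2-2l)\ln2-C_0 .$$

For $2^{l^2+1}\le k<2^{(l+1)^2+1}$, this equals $(c_*-o(1))\ln k$. Together with (16), this proves (b). ∎

**Remark 3.** On the first segment, the argument in [7] confines the gain to the uncertainty level plus $k_c$ and one increment, in agreement with (13). Theorem 2 shows that this size does not carry over to later segments. A peak of height about $k_c$ can be built just after a segment boundary. Errors created in the preceding segment add another $k_c$ before that segment's projection reacts, and errors created still earlier add about $c_*D\ln s$. In particular, no choice of $k_c$ gives a bound independent of $s$.

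### C. Boundedness Under Repeatable Disturbances

The disturbances in Theorem 2 excite short time scales before long ones. We now show that repetition prevents divergence, even for the coupled motion.

**Assumption 3.** There are a function $d^\circ$ and a constant $\nu\ge0$ such that $\|d_k-d^\circ\|_\infty\le\nu/\sqrt k$ for all $k\ge1$.

Repeatable disturbances correspond to $\nu=0$. No continuity of $d^\circ$ is required. The next lemma shows that, after $n$ iterations, errors much larger than $1/n$ contribute little to the gain.

**Lemma 4.** *Let Assumptions 1–3 hold. Let $1\le n<K$ and $\Sigma\ge1$, and suppose $\sum_{l\le K}u_l\le\Sigma$ on $[0,T]$. There is a constant $C_2\le C$ such that, with $\Pi=\exp(C_2\sqrt\Sigma)/n$:*

*(a) $u_k^2\le\Pi$ for $n<k\le K$;*

*(b) for every $t\in[0,T]$ and $\lambda\ge8\Sigma/n$,*

$$\sum_{n<k\le K,\ u_k(t)\ge\lambda}u_k(t)\le C\,\Pi/\lambda .$$

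*Proof.* See Appendix D. ∎

**Theorem 3.** *For the closed loop (2)–(5) under Assumptions 1–3, with any segments and any $k_c\in(0,\infty]$, and for every $k\ge1$,*

$$\|\hat\theta_k\|_\infty+\|\tau_k\|_\infty+\|f_k\|_\infty\le C,\qquad\|e_k\|_\infty+\|\delta P_k\|_\infty+\|\delta q_k\|_\infty\le C/\sqrt k .$$

*In particular, these bounds hold without projection.*

*Proof.* Fix $K$, and let $\Sigma=\max_t\sum_{l\le K}u_l(t)$ be attained at $t^*$. We derive a contradiction when $\Sigma$ exceeds a sufficiently large constant $C$.

***Step 1:*** We show that a high peak must be wide. Let $n$ be the least index with $\sum_{l\le n}u_l(t^*)\ge\Sigma/2$. Since $u_n\le C$, we have $n<K$ and

$$\sum_{n<k\le K}u_k(t^*)\ge\Sigma/4 .$$

Put

$$\lambda=\frac1n\exp\Big(\frac{\Sigma}{8c_*B}\Big),\qquad t_0=t^*-\frac\lambda\mu .$$

For $t\in[t_0,t^*]\cap[0,T]$, inequality (9) gives

$$\sum_{l\le n}u_l(t)\ge\frac\Sigma2-c_*B\ln(1+n\lambda)-C\ge\frac\Sigma4 .$$

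This sum vanishes at $t=0$, so $t_0>0$.

***Step 2:*** We show that only large errors can cross the peak. For $k>n$, (8) gives $\hat\theta_k\ge\Sigma/4\ge B+1$ on $[t_0,t^*]$. By (7), $\dot u_k\le-\mu$ there whenever $u_k>0$. Therefore

$$u_k(t^*)>0\quad\Longrightarrow\quad u_k(t_0)\ge u_k(t^*)+\lambda .$$

***Step 3:*** For large $\Sigma$ we have $\lambda\ge8\Sigma/n$. Lemma 4(b) at $t_0$ then yields

$$\frac\Sigma4\le\sum_{n<k\le K,\ u_k(t_0)\ge\lambda}u_k(t_0)\le C\exp\Big(C_2\sqrt\Sigma-\frac\Sigma{8c_*B}\Big).$$

The right side tends to zero as $\Sigma\to\infty$, which is the desired contradiction.

Thus $\Sigma\le C$ for every $K$. The first inequality in (12) and Remark 2 bound the gain and the inputs. For $k\ge2$, Lemma 4(a) with $K=k$ and $n=k-1$ gives $u_k^2\le C/k$. Lemma 3(a) covers $k=1$ and gives the same rate for the pose errors. ∎

**Remark 4.** Theorems 2 and 3 answer (Q2). Over all disturbances allowed in [7], the unprojected law can produce unbounded inputs, so some modification is necessary. For repeatable uncertainties, which motivate [7], the unprojected law already keeps its inputs bounded, and it uses no knowledge of $m$, $\mathbf J$, or $D$.

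## V. Conclusions

We have quantified the peak gain of segment-based adaptive ILC under exact resetting and bounded disturbances. For single-axis station keeping with equal segments, the worst case is $\min\{c_*D\ln k,\ \min\{s,2\}k_c+c_*D\ln s\}$ to leading order, and the same order bounds the coupled motion. Without projection, nonrepeatable disturbances can make the inputs diverge, whereas repeatable disturbances cannot.

The exact constants are proved only for one axis, and the extremal disturbances vary on increasingly short time scales. The bound in Theorem 3 has not been optimized. Bandwidth-limited disturbances in the lower bound, sampling, measurement noise, resetting errors, and the increment-saturated variant in [7] are not treated here.

## Appendix A: Proof of Lemma 1

Rescale so that $\mu=B=1$ and $[t_0,t_1]=[0,\ell]$. Replace $u_i$ by $(u_i-u_i(0)-\eta_i)_+$. The new functions start at zero and satisfy the hypothesis with $\eta_i=0$, because the term $-u_i$ on its right side absorbs $\eta_i$. It suffices to treat this case. We may also discard all indices with $u_i(\ell)=0$.

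Reverse time by $U_i(x)=u_i(\ell-x)$. Then $U_i(\ell)=0$, and $U_i'\ge\sum_{l\le i}U_l-1$ on $\{U_i>0\}$. Define $z_i$ inductively by

$$z_i(0)=u_i(\ell),\qquad z_i'=Z_i-1,\qquad Z_i=\sum_{l\le i}z_l,$$

up to its first zero $L_i$, and set $z_i=0$ afterward.

Suppose $z_l\le U_l$ for $l<i$. Then $(U_i-z_i)'\ge U_i-z_i$ as long as both $U_i$ and $z_i$ are positive. So $z_i$ vanishes no later than $U_i$. By induction, $z_i\le U_i$ and $L_i\le\ell$ for all $i$.

Since $z_i$ falls from a positive value to zero, $Z_i<1$ at some point before $L_i$. While $Z_i<1$, all $Z_l$ with $l\le i$ are below $1$, so all these $z_l$ are nonincreasing. Thus $Z_i$ remains below $1$ from that point on. Consequently,

$$z_i'+1-Z_i\ge0\quad\text{on all of }[0,\ell],$$

including the part after $L_i$.

Let $\bar\Phi$ equal $\Phi$ on $[0,\xi_0]$ and zero afterward. Put $\psi_i(x)=\bar\Phi((n-i)x)$. With $p=n-i$ and $0<px<\xi_0$, the identity $-\xi\Phi'=\Psi$ gives

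$$-\psi_i'(x)=\frac{\Psi(px)}x=\int_0^p\bar\Phi(rx)\,\mathrm dr\le\sum_{r=0}^{p-1}\bar\Phi(rx)\le\sum_{l\ge i}\psi_l(x).$$

Elsewhere $\psi_i'=0$. Multiply $z_i'+1-Z_i\ge0$ by $\psi_i$, integrate by parts, and sum over $i$:

$$\sum_iz_i(0)\le\sum_i\int_0^\ell\psi_i-\sum_i\int_0^\ell z_i\Big(\psi_i'+\sum_{l\ge i}\psi_l\Big)\le\sum_i\int_0^\ell\psi_i .$$

By (1), the last sum is at most

$$\ell+\int_0^n\min\{\ell,c_*/p\}\,\mathrm dp\le\ell+c_*+c_*\big(\ln(n\ell/c_*)\big)_+ .$$

Since $c_*<1$ and $c_*(1-\ln c_*)\le1$, this is at most $\ell+1+c_*\ln(1+n\ell)$. ∎

## Appendix B: Proof of Lemma 2

Define

$$G(\xi)=c_*\Psi(\xi)\int_\xi^{\xi_0}\Psi^{-2}\quad(0<\xi\le\xi_0),\qquad G(\xi)=0\quad(\xi>\xi_0).$$

By reduction of order, $\xi G''+G=0$ on $(0,\xi_0)$. Also, $G(0^+)=c_*$, $G(\xi_0)=0$, and $G'(\xi_0^-)=-1$. Thus $G$ is positive and concave on $(0,\xi_0)$. It follows that $G\le\xi_0<2$ and that $G(\xi)/\xi$ is nonincreasing.

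Let $F(\xi)=\int_\xi^\infty G(r)\,\mathrm dr/r$. Then $G'=F-1$ on $(0,\xi_0)$. Since $G$ is bounded, $G'=O(1+|\ln\xi|)$, and so $G=c_*+O(\xi(1+|\ln\xi|))$. Hence

$$F(\xi)=c_*\ln(1/\xi)+O(1),\qquad0<\xi\le\xi_0 .$$

Choose $\xi_1\in(0,\xi_0)$ with $F(\xi_1)=1$. Put $x_0=\xi_1/(n+1)$ and

$$a_p(t)=G(px)/p,\qquad x=b-t+x_0 .$$

These functions are Lipschitz for $t\le b$ and have the stated range and support. As $G(rx)/r$ is nonincreasing in $r$, comparing the sum with an integral gives

$$F(px)-1\le F(px)-F((n+1)x)\le A_p\le F(px)+2/p .$$

On $\{a_p>0\}$ we have $\dot a_p=1-F(px)$, which proves (a). Statement (b) follows because $F$ is nonincreasing and $F(qx_0)=c_*\ln(n/q)+O(1)$. Finally,

$$\sum_p\|\dot a_p\|_\infty\le n+\sum_{p=1}^nF(px_0)\le n+\frac1{x_0}\int_0^{\xi_0}F=O(n),$$

which proves (c). ∎

## Appendix C: Proof of Lemma 3

We use the composite energy argument of [2], [7], applied to the sum of the increments $S_k=k_\theta\sum_{l\le k}N_l\le\hat\theta_k$. Let $V_k=\frac12e_k^\top He_k+\frac{k_p}4\|\delta P_k\|^2$. Skew-symmetry gives

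$$\delta\omega^\top(\mathbf J\omega^\times\delta\omega+\omega^\times\mathbf J\omega)=\delta\omega^\top y_r^\times\mathbf Jy_r,\qquad\delta v^\top(\omega^\times\delta v+v^\times\delta\omega+\omega^\times v)=\delta v^\top y_r^\times y_c .$$

With $\theta_*=\max\{m,\|\mathbf J\|,D+k_p\}$ and $\|\delta q\|\le1$, equations (2) and (3) then yield

$$
\begin{aligned}
\dot V_k={}&\delta\omega^\top(d^\tau-y_r^\times\mathbf Jy_r-\mathbf Jz_r-k_p\delta q)+\delta v^\top\big(d^f-m(y_r^\times y_c+z_c)\big)\\
&-k_d\|e_k\|^2-\hat\theta_kN_k\\
\le{}&(\theta_*-S_k)N_k\le\frac{(\theta_*-S_{k-1})^2-(\theta_*-S_k)^2}{2k_\theta}.
\end{aligned}
$$

Summing and integrating gives

$$2k_\theta\sum_{l\le k}V_l(t)+\int_0^t(\theta_*-S_k)^2\le\theta_*^2t .\tag{19}$$

So $e_k$ and $\delta P_k$ are uniformly bounded, and $\int_0^TS_k\le2\theta_*T$. Since $u_k\le k_\theta\|e_k\|\le k_\theta N_k$, we get $\sum_k\rho_k(T)\le2\theta_*T$.

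The kinematics give $\|\delta P_k(t)\|\le\int_0^t\|\delta v_k\|$ and $\|\delta Q_k(t)-\delta Q_k(0)\|\le\frac12\int_0^t\|\delta\omega_k\|$. Therefore

$$\|\delta P_k\|+\|\delta q_k\|+\|R_k-I_3\|\le C\rho_k,$$

which completes (a).

Apart from the disturbance and the switching term, $H\dot e_k$ is a function of $t$ and $(e,R,\delta q,\delta P)$. This function and $W_k$ are Lipschitz in the latter variables on bounded sets, uniformly in $t$. Let $g$ and $W$ be their values at $(0,I_3,0,0)$. This proves (b).

Boundedness of $W_k$ gives $k_\theta N_k\le\kappa u_k$. Finally, (6) gives

$$u_k\dot u_k=k_\theta\mu\,e_k^\top H\dot e_k\le\mu(Bu_k-\hat\theta_kk_\theta N_k)\le\mu(B-\hat\theta_k)u_k$$

for some $B\le C$. This proves (c). ∎

## Appendix D: Proof of Lemma 4

By (12) and (6), $\hat\theta_l\le C\Sigma$ and $\|\dot e_l\|\le C\Sigma$ for $l\le K$. We cancel the repeatable load by subtracting the average of the first $n$ errors. For $n<k\le K$, set

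$$\bar e=\frac1n\sum_{l\le n}e_l,\qquad\zeta_k=\|e_k-\bar e\|_* .$$

Then $|\zeta_k-u_k|\le\|\bar e\|_*\le\Sigma/n$. From (6),

$$H(\dot e_k-\dot{\bar e})=\frac1n\sum_{l\le n}(d_k-d_l+r_k-r_l)-\hat\theta_kW_k\sigma_k+\frac1n\sum_{l\le n}\hat\theta_lW_l\sigma_l .$$

By Assumption 3 and Lemma 3, the first average has norm at most $C(\Sigma/\sqrt n+u_k+\rho_k)$. For the second average, use

$$e_k^\top W_l\sigma_l\le\|W_le_k\|_1\le N_k+C(\rho_k+\rho_l)u_k .$$

Since $\hat\theta_l\le\hat\theta_n\le C\Sigma$ and $\sum_l\rho_l\le C$, this gives

$$\frac1n\sum_{l\le n}\hat\theta_le_k^\top W_l\sigma_l\le\hat\theta_nN_k+C\Sigma(\rho_k+1/n)u_k .$$

Also, $|\bar e^\top H(\dot e_k-\dot{\bar e})|\le C\Sigma^2/n$. Combining these estimates with (7), (8), and $\Sigma u_k/\sqrt n\le\Sigma^2/n+u_k^2$, we obtain

$$\frac12\frac{\mathrm d}{\mathrm dt}\zeta_k^2\le-\mu u_k\sum_{n<l\le k}u_l+C\Big(\frac{\Sigma^2}n+u_k^2+\Sigma\rho_ku_k\Big).\tag{20}$$

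Let $\mathcal E=\zeta_k^2+\Sigma\rho_k^2+\Sigma^2/n$. Then $u_k^2\le2\mathcal E$ and $\Sigma\rho_ku_k\le\sqrt{2\Sigma}\,\mathcal E$. Hence $\dot{\mathcal E}\le C\sqrt\Sigma\,\mathcal E$, and Gronwall's inequality gives $\mathcal E\le\Sigma^2\exp(C\sqrt\Sigma)/n$. For a sufficiently large $C_2$, this proves (a) and reduces (20) to

$$\frac12\frac{\mathrm d}{\mathrm dt}\zeta_k^2\le\Pi-\mu u_k\sum_{n<l\le k}u_l .\tag{21}$$

To prove (b), we count the large errors. Let

$$M(a)=\sup_t\#\{k:\ n<k\le K,\ \zeta_k(t)\ge a\}.$$

Fix $a\ge2\Sigma/n$ and define

$$U(t)=\sum_{n<k\le K}\min\{(\zeta_k(t)-a)_+,\ 3a\}.$$

Let $\beta(t)$ be the number of indices with $a<\zeta_k(t)<4a$. Almost everywhere, only these indices contribute to $\dot U$. Each of them has $u_k\ge\zeta_k/2\ge a/2$. By (21), the $i$th of them in increasing order satisfies $\dot\zeta_k\le\Pi/a-\mu ai/4$. Thus

$$\dot U\le\beta\,\Pi/a-\mu a\beta^2/8 .$$

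Moreover, $U\le3a(\beta+M(4a))$. It follows that $\dot U\le0$ whenever

$$U>3a\Big(\frac{8\Pi}{\mu a^2}+M(4a)\Big).$$

Since $U(0)=0$, this level is never exceeded. As $aM(2a)\le\sup U$, we conclude that

$$M(2a)\le\frac{24\,\Pi}{\mu a^2}+3M(4a).$$

Iterate this inequality with $a,2a,4a,\dots$, noting that $M$ vanishes for large arguments. The resulting geometric series has ratio $3/4$, so

$$M(2a)\le\frac{96\,\Pi}{\mu a^2},\qquad a\ge2\Sigma/n .$$

Finally, let $\lambda\ge8\Sigma/n$. For $i\ge0$, the inequality $u_k\ge2^i\lambda$ implies $\zeta_k\ge2^{i-1}\lambda$. Hence the sum in (b) is at most

$$\sum_{i\ge0}2^{i+1}\lambda\,M(2^{i-1}\lambda)\le C\,\Pi/\lambda .\qquad∎$$

## References

[1] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Syst. Mag.*, vol. 26, no. 3, pp. 96–114, 2006.

[2] J.-X. Xu and Y. Tan, "A composite energy function-based learning control approach for nonlinear systems with time-varying parametric uncertainties," *IEEE Trans. Autom. Control*, vol. 47, no. 11, pp. 1940–1945, 2002.

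[3] A. Tayebi, "Adaptive iterative learning control for robot manipulators," *Automatica*, vol. 40, no. 7, pp. 1195–1203, 2004.

[4] W. E. Dixon, E. Zergeroglu, D. M. Dawson, and B. T. Costic, "Repetitive learning control: A Lyapunov-based approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, no. 4, pp. 538–545, 2002.

[5] M. Sun and S. S. Ge, "Adaptive repetitive control for a class of nonlinearly parametrized systems," *IEEE Trans. Autom. Control*, vol. 51, no. 10, pp. 1684–1688, 2006.

[6] M. Sun, "Fractional barrier Lyapunov functions with application to learning control," arXiv:2306.06646, 2023.

[7] F. Zhang, D. Meng, and Y. Tan, "Segment-based two-loop adaptive iterative learning control for spacecraft position and attitude tracking," arXiv:2602.14660, 2026.

[8] A. Montes-Rodríguez, J. Sánchez-Álvarez, and J. Zemánek, "Uniform Abel–Kreiss boundedness and the extremal behaviour of the Volterra operator," *Proc. London Math. Soc.*, vol. 91, no. 3, pp. 761–788, 2005.

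[9] R. Courant and D. Hilbert, *Methods of Mathematical Physics*, vol. II. New York: Interscience, 1962.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.
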